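# Tight Minimum Performance Ratios of Iterated Rollout Algorithms for the 0-1 Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A rollout algorithm uses a heuristic, its base policy, to evaluate each possible decision. For the 0-1 knapsack problem with $n$ items, Bertazzi gave the minimum performance ratio $\max\{\alpha,\,k+(1-k)(1-\alpha)/n\}$, where $\alpha$ is the ratio of the base policy in the instance and $k$ is its worst-case ratio. We prove that the division by $n$ can be removed whenever the base policy is at least as good as the Improved Greedy Algorithm. For these policies, the optimality gaps obtained by iterating the rollout construction sum to at most the optimal profit. With ties broken by item index, we determine the tight minimum and worst-case performance ratios of all five base policies studied by Bertazzi, at every depth and for every number of iterations. The bound $\max\{\alpha,2/3\}$ improves to $\max\{\alpha,1-\alpha/2\}$ for the Improved Ext-Greedy Algorithm, and is false for the Ext-Greedy Algorithm that stops at the first rejected item.

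**Keywords** Rollout algorithms · Policy iteration · Knapsack problem · Minimum performance ratio · Worst-case performance ratio

## 1 Introduction

Rollout algorithms build a solution one decision at a time. Each candidate decision is completed by a heuristic, called the base policy, and the decision with the best completion is taken. The method originates in [1] and [2] and was developed for combinatorial problems in [3]. A rollout algorithm can itself serve as a base policy (see [4] and [5]). Applying the construction $r$ times gives the rollout algorithm of *depth* $r$, which corresponds to $r$ steps of policy iteration.

Bertazzi [6] studied depth one for the 0-1 knapsack problem. Suppose that the base policy has worst-case performance ratio $k$, and performance ratio $\alpha$ in an instance with $n$ items. His generic bound on the performance ratio of the rollout algorithm is

$$\max\Big\{\alpha,\ k+\frac{(1-k)(1-\alpha)}{n}\Big\}. \tag{1}$$

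He also stated specific bounds for greedy policies, and left open how much these minimum performance ratios improve when more than one iteration is run. Mastin and Jaillet [7] later gave an average-case analysis. We know of no later improvement of the bounds in [6].

We address three questions. The gain guaranteed by (1) vanishes as $n$ grows, so the first is whether a generic gain independent of $n$ exists. The second is what the tight ratios are at each depth. The third is Bertazzi's question on the number of iterations.

Let $\mathcal A_k$ be the class of policies that have worst-case ratio at least $k$ and are never worse than the Improved Greedy Algorithm. For this class, we prove (1) with $n$ replaced by $1$. The following table gives our results for every depth $r\ge1$, with $\kappa=1/(1-k)$.

| Base policy | Stated in [6], $r=1$ | Tight minimum ratio | Worst-case ratio |
|---|---|---|---|
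| Class $\mathcal A_k$ | (1) | $\max\{\alpha,1-\frac{\alpha}{r-1+\kappa}\}$ | $1-\frac1{r+\kappa}$ |
| Improved Greedy | $\max\{\alpha,1-\alpha\}$ | $\max\{\alpha,1-\frac\alpha r\}$ | $\frac r{r+1}$ |
| Improved Ext-Greedy | $\max\{\alpha,\frac23\}$ | $\max\{\alpha,1-\frac\alpha{r+1}\}$ | $\frac{r+1}{r+2}$ |
| Greedy | $\max\{\alpha,1-\alpha\}$ | $\max\{\alpha,1-\alpha\}$ | $\frac12$ |
| Ext-Greedy | $\max\{\alpha,\frac23\}$ (false) | $\alpha$ | $\frac12$ |
| $p_i$-Greedy | (1) with $k=0$ | $\alpha$ | $0$ |

Tightness holds for every $\alpha$ strictly between the worst-case ratio of the base policy and $1$, with $n$ unrestricted. In the first row, it refers to the weakest policy of the class. In the first three rows, when $r\ge2$, it uses the rule that ties go to the smallest index. The lower bounds hold for every tie-breaking rule.

The table holds for every number of iterations. Hence, further iterations do not improve these ratios as functions of $\alpha$. In contrast, we prove that a second iteration can improve the guarantee at depth two when the ratio at depth one is also given.

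Our lower bounds build on Sahni's idea [8] of guessing the most profitable items of an optimal solution. The guarantees $r/(r+1)$ and $(r+1)/(r+2)$ are known for such enumeration schemes (see [8–10]). What is new here is the inequality linking the different depths, the exact dependence on $\alpha$, and the matching instances for rollout algorithms run to completion. Our aim is to understand rollout algorithms. Much faster approximation schemes are available for the knapsack problem itself (see [11] and [12]).

Section 2 defines the problem and the base policies, and Sect. 3 the rollout algorithms. Minimum performance ratios are proved in Sect. 4 and worst-case performance ratios in Sect. 5.

## 2 The 0-1 Knapsack Problem

An instance consists of a capacity $b$ and a set $U$ of $n$ indexed items, with profits $p_i>0$ and weights $0<w_i\le b$. We write $p(J)$ and $w(J)$ for the total profit and weight of $J\subseteq U$. The set $J$ is *feasible* if $w(J)\le b$, and $z^*$ is the maximum profit of a feasible set. The *density* of item $i$ is $p_i/w_i$.

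The *residual instance* of a feasible set $J$ has capacity $b-w(J)$ and item set

$$F(J)=\{i\notin J: w_i\le b-w(J)\}.$$

Applying an algorithm $A$ to it and adding $J$ gives the *completion* of $J$ by $A$. We denote the profit of the completion by $z^A(J)$, and set $z^A=z^A(\emptyset)$. The performance ratio of $A$ is $z^A/z^*$. Its infimum over all instances is the worst-case performance ratio.

We use the five base policies of [6], with ties in the orderings resolved by index.

*The $p_i$-Greedy Algorithm (PG)* It scans the items by non-increasing profit and inserts each one that fits.

*The Greedy Algorithm (G)* It inserts the items by non-increasing density and stops at the first one that does not fit.

*The Improved Greedy Algorithm (IG)* It scans the items by non-increasing density and inserts each one that fits.

*The Ext-Greedy Algorithm (EG)* It returns the better of the solution of G and the most profitable single item.

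*The Improved Ext-Greedy Algorithm (IEG)* It returns the better of the solutions of IG and PG.

The following standard estimate underlies the analysis in [8].

**Lemma 2.1** *Let $O$ be an optimal solution and suppose that $z^{IG}<z^*$. If $u$ is the first item of $O$ rejected by IG, then $z^*-z^{IG}<p_u$.*

*Proof* Let $X$ be the set inserted before $u$ is examined, and let $\rho=p_u/w_u$. Then $w(X)>b-w_u$. The items of $X$ have density at least $\rho$, and those of $O\setminus X$ have density at most $\rho$. Therefore,

$$z^*-z^{IG}\le p(O\setminus X)-p(X\setminus O)\le\rho\,(w(O)-w(X))<p_u. \qquad\square$$

For $0\le k<1$, the class $\mathcal A_k$ consists of the policies $A$ such that, in every instance,

$$z^A\ge\max\{z^{IG},\,kz^*\}.$$

Clearly $IG\in\mathcal A_0$. Lemma 2.1 gives $z^*\le z^{IG}+z^{PG}$, so $IEG\in\mathcal A_{1/2}$. Any policy with worst-case ratio $k$ can be turned into a member of $\mathcal A_k$ by also running IG and keeping the better solution.

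The weakest member of $\mathcal A_k$, denoted by $L_k$, returns a least profitable feasible set among those with profit at least $\max\{z^{IG},kz^*\}$. We use it only to prove tightness. Throughout, $\kappa=1/(1-k)$.

## 3 Rollout Algorithms for the 0-1 Knapsack Problem

Let $B$ be an algorithm and let $t\in\{1,2,\ldots,\infty\}$ be a limit on the number of iterations.

**Algorithm $R(B,t)$**

1. Set $J:=\emptyset$ and store the solution of $B$.
2. Repeat at most $t$ times, stopping if $F(J)=\emptyset$:
   - (a) Compute $\Pi_i=z^B(J\cup\{i\})$ for each $i\in F(J)$.
   - (b) Select the item $\hat\imath$ that maximizes $\Pi_i$, taking the smallest index in case of ties.
   - (c) Store the corresponding completion if it is better than the stored solution. Set $J:=J\cup\{\hat\imath\}$.
3. Return the stored solution.

Keeping the best solution found is a standard safeguard (compare the fortified rollout algorithm of [3]). It has no effect when $B$ is one of the five base policies. Indeed, the first item $i$ of the solution that $B$ adds to $J$ satisfies $\Pi_i\ge z^B(J)$, so the selected values never decrease. For these policies, $R(B,\infty)$ is therefore the rollout algorithm of [6].

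Fix a base policy $A$ and arbitrary limits $t_1,t_2,\ldots$. The rollout algorithm of depth $q$ is defined by

$$A^{(0)}=A,\qquad A^{(q)}=R(A^{(q-1)},t_q).$$

If all limits are $1$, then $A^{(r)}$ returns the best completion of a set of at most $r$ items. If $t_r=\infty$ and the other limits are $1$, it is rollout with $r$-step lookahead. If all limits are infinite, it is policy iteration.

We write $z_q(J)=z^{A^{(q)}}(J)$ and $z_q=z_q(\emptyset)$, and we call

$$\delta_q=1-z_q/z^*$$

the *gap* at depth $q$. By construction, $z_q(J)\ge z_{q-1}(J)$, and $z_q(J)\ge z_{q-1}(J\cup\{i\})$ for $i\in F(J)$. Hence the gaps are non-increasing, and

$$z_q\ge z^A(J)\quad\text{for every feasible } J \text{ with } |J|\le q. \tag{2}$$

One of the instances in [6] uses a heavy item to draw the rollout algorithm away from the optimum. The next lemma extends this idea to all depths.

**Lemma 3.1** *Let $r\ge1$, let $O$ be feasible, and let the items outside $O$ have the smallest indices. Suppose that numbers $M(J)$, defined for $J\subseteq O$ with $|J|\le r$, satisfy the following conditions.*

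- *(i) $M(J)\ge M(J')$ whenever $J\subsetneq J'$.*
- *(ii) Every feasible set $T\supseteq J$ with $T\not\subseteq O$ has $p(T)\le M(J)$.*
- *(iii) $z^A(J)\le M(J)$.*
- *(iv) If $|J|<r$, some $x\in F(J)\setminus O$ has $z^A(J\cup\{x\})\ge M(J)$.*

*Then $z_r=M(\emptyset)$ for all $t_1,\ldots,t_r$. If the inequalities in (i) are strict, this holds for every tie-breaking rule.*

*Proof* We prove by induction on $q$ that $z_q(J)\le M(J)$ whenever $J\subseteq O$ and $|J|+q\le r$. The case $q=0$ is (iii).

Let $q\ge1$ and start $A^{(q)}$ from $J$. The first stored solution has profit $z_{q-1}(J)\le M(J)$. In the first iteration, an item $i\in O$ has $\Pi_i\le M(J\cup\{i\})\le M(J)$, by induction and (i). The item $x$ in (iv) has $\Pi_x\ge z^A(J\cup\{x\})\ge M(J)$. Therefore, the selected item lies outside $O$, and no tie-breaking rule is needed for this if (i) is strict. Every solution stored from then on contains $J$ and this item, so its profit is at most $M(J)$ by (ii).

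Thus $z_r\le M(\emptyset)$. The reverse inequality follows from (iv) and (2). $\square$

## 4 Minimum Performance Ratios

A *minimum performance ratio* is a lower bound on $z_r/z^*$ over the instances with $z^A/z^*=\alpha$. It is *tight* at $\alpha$ if it equals the infimum over these instances. Unless otherwise stated, $r\ge1$ and the limits $t_q$ are arbitrary.

### 4.1 A Minimum Performance Ratio for the Generic Rollout Algorithm

The gaps at different depths can be charged to disjoint parts of one optimal solution.

**Theorem 4.1** *If $A\in\mathcal A_k$, then, in every instance,*

$$\delta_0+\delta_1+\cdots+\delta_{r-1}+\kappa\,\delta_r\le1. \tag{3}$$

*In particular, $\sum_{q\ge0}\delta_q\le1$. Moreover, if $z^A/z^*=\alpha$, then*

$$\frac{z_r}{z^*}\ge\max\Big\{\alpha,\ 1-\frac{\alpha}{r-1+\kappa}\Big\}. \tag{4}$$

*Proof* Let $O$ be optimal. Let $\pi_1\ge\pi_2\ge\cdots$ be the profits of its items divided by $z^*$, with $\pi_j=0$ for $j>|O|$. Let $O_q$ consist of the first $\min\{q,|O|\}$ items in this order.

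The set $O\setminus O_q$ is optimal for the residual instance of $O_q$. Since $A$ is at least as good as IG, (2) and Lemma 2.1 give

$$\delta_q\le\pi_{q+1}\qquad(q\ge0).$$

Since $A$ obtains at least a fraction $k$ of the optimum in the residual instance of $O_r$, (2) also gives

$$\kappa\,\delta_r\le\sum_{j>r}\pi_j.$$

Adding this inequality to the previous ones for $q=0,\ldots,r-1$ proves (3).

Finally, $\delta_0=1-\alpha$ and $\delta_q\ge\delta_r$ for $q\le r$. Hence $\delta_r\le1-\alpha$ and, by (3), $(r-1+\kappa)\delta_r\le\alpha$. This is (4). $\square$

For $r=1$, the bound (4) reads

$$\frac{z_1}{z^*}\ge\max\{\alpha,\ k+(1-k)(1-\alpha)\},$$

which is (1) without the division by $n$. Although $\alpha$ is usually unknown, (3) can be rearranged into a computable upper bound on the optimum:

$$z^*\le\frac{z_0+\cdots+z_{r-1}+\kappa z_r}{r-1+\kappa}.$$

The proof above uses one iteration at each depth. We now show that running all iterations does not improve (4).

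**Theorem 4.2** *Let $A$ be $L_k$, or IG with $k=0$, or IEG with $k=1/2$. Then (4) is tight at every $\alpha\in(k,1)$. For $r=1$, this holds for every tie-breaking rule.*

*Proof* The policies IG and $L_0$ always have the same profit, so it suffices to consider $L_k$ and IEG.

*The instance.* Fix $g$ with

$$0<g<g^*:=\min\Big\{1-\alpha,\ \frac{\alpha}{r-1+\kappa}\Big\}.$$

Choose $0<\eta<g/2$ so small that

$$D:=\alpha-\eta-rg>(\kappa-1)g.$$

For IEG, also require $3\eta<2\alpha-1$. Put $a=1-\alpha+\eta$, so that $a>g$.

Choose an integer $N\ge r+2$ such that $d:=D/N<\eta$. For $L_k$, put $m=N+1$. For IEG, put $m=N-r$ and take $N$ so large that $md\ge g$. This is possible because $D>g$ when $\kappa=2$.

Finally, choose $L>N+m$ and then $W>rL+N$ so large that

$$\min\{d,\eta/m\}>g/L>2/W.$$

The capacity is $b=W+rL+N$. The items, in order of index, are:

| Item | $x$ | $y$ | $h$ | $e$ | $o$ | $r$ medium items | $N$ small items |
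|---|---|---|---|---|---|---|---|
| Profit | $a+\eta$ | $a-g$ | $\alpha-d$ | $\eta$ | $a$ | $g$ | $d$ |
| Weight | $W+L-m$ | $W$ | $b-1$ | $m$ | $W$ | $L$ | $1$ |

We call $x,y,h,o$ *heavy*. Each weighs at least $W$, so at most one of them fits. In the density order, $e$ and the small items come first, then the medium items, and then the heavy items.

Let $O$ consist of $o$, the medium items and the small items. Then $w(O)=b$ and $p(O)=1$. We apply Lemma 3.1 with

$$M(J)=\begin{cases}1-g+\eta&\text{if } o\in J,\\ 1-g+2\eta&\text{if } o\notin J.\end{cases}$$

Condition (i) is immediate.

*Condition (ii).* Let $T\not\subseteq O$ be feasible. There are four cases.

- If $h\in T$, only one small item can be added, so $p(T)\le\alpha<1-g$.
- If $y\in T$, then $p(T)\le(a-g)+rg+D+\eta=1-g+\eta$.
- If $x\in T$, then $T$ misses a medium item, because $L-m>N$. Hence $p(T)\le1-g+2\eta$.
- Otherwise, $e\in T\subseteq O\cup\{e\}$. Then $T$ misses $o$, a medium item, or at least $m$ small items. The last alternative is impossible for $L_k$, and costs at least $md\ge g$ for IEG. Hence $p(T)\le1-g+\eta$.

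Since $x$ and $o$ exclude each other, (ii) follows. These bounds also show that $z^*=1$.

*Conditions (iii) and (iv).* Let $J\subseteq O$ with $|J|\le r$. Since $J$ misses $o$ or a medium item, its completion by IG contains $e$ and all the small items.

If $o\notin J$, the completion also contains all the medium items. The remaining capacity is $W-m$, so no heavy item fits. If $o\in J$, the completion contains exactly $r-1$ medium items. Therefore,

$$z^{IG}(J)=\begin{cases}1-g+\eta&\text{if } o\in J,\\ \alpha&\text{if } o\notin J.\end{cases} \tag{5}$$

If $o\in J$, the same computation gives $z^{IG}(J\cup\{e\})=M(J)$. If $o\notin J$ and $|J|<r$, then $J\cup\{x\}$ is feasible. Its completion by IG consists of $x$, $e$, all the small items and $r-1$ medium items, and has weight $b$ and profit $M(J)$. Since $A$ is at least as good as IG, (iv) holds.

To prove (iii) for $L_k$, note that $p(J)\le a+(r-1)g$. Hence $1-p(J)\ge g+D>\kappa g$, and

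$$p(J)+k(1-p(J))<1-g.$$

Thus every completion of profit at least $1-g$ attains the ratio $k$ in the residual instance. If $o\in J$, (5) gives $z^{L_k}(J)=1-g+\eta$. If $o\notin J$, the completion $(O\setminus\{o\})\cup\{y\}$ has profit $1-g>z^{IG}(J)$, so $z^{L_k}(J)\le1-g$.

To prove (iii) for IEG, it remains to consider PG. Since $\eta>d$, it examines $e$ before the small items outside $J$. If it has inserted no item outside $O$ by then, the remaining capacity is at least $N-r=m$, and it inserts $e$. In either case its completion is not contained in $O$, so (ii) gives $z^{PG}(J)\le M(J)$.

*The ratio.* By (5) and $\alpha>k$, we have $z^{L_k}=\alpha$. For IEG, $\alpha-d>a+\eta$, so PG inserts $h$ and one small item. Hence $z^{IEG}=\alpha$ as well. Lemma 3.1 gives

$$z_r/z^*=1-g+2\eta.$$

As $g\to g^*$ and $\eta\to0$, this tends to the right-hand side of (4).

Finally, let $r=1$ and $i\in O$. The completion of $\{i\}$ by PG does not contain $x$: if $i$ is small, PG inserts $h$ in the instance built for IEG, and otherwise $x$ does not fit. The bounds above then give $\Pi_i\le1-g+\eta<\Pi_x$ for both policies. Thus an item outside $O$ is selected under every tie-breaking rule. $\square$

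### 4.2 Specific Minimum Performance Ratios

Theorems 4.1 and 4.2, with $k=0$ and $k=1/2$, give the following result.

**Corollary 4.1** *The minimum performance ratio at depth $r$ is $\max\{\alpha,1-\alpha/r\}$ for IG and $\max\{\alpha,1-\alpha/(r+1)\}$ for IEG. These ratios are tight at every $\alpha\in(0,1)$ and every $\alpha\in(1/2,1)$, respectively.*

For IEG and $r=1$, this is strictly greater than $\max\{\alpha,2/3\}$ whenever $\alpha<2/3$. As the base policy approaches its worst case $1/2$, the guarantee of the rollout algorithm rises to $3/4$.

The other three policies gain nothing from depths greater than one. They also show that Theorem 4.1 fails without the comparison with IG.

**Theorem 4.3** *At every depth $r\ge1$ and for every tie-breaking rule, the minimum performance ratio is:*

- *(a) $\max\{\alpha,1-\alpha\}$ for G, tight at every $\alpha\in(0,1)$;*
- *(b) $\alpha$ for EG, tight at every $\alpha\in(1/2,1)$;*
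- *(c) $\alpha$ for PG, tight at every $\alpha\in(0,1)$.*

*Proof* The lower bound $\alpha$ follows from $z_r\ge z_0$. The bound $1-\alpha$ in (a) is [6, Theorem 4.3]: if G stops at item $s$, the linear relaxation gives $z^*\le z^G+p_s$, while $z_r\ge p_s$ by (2).

For tightness, fix $\lambda,\beta\in(0,1)$. For G and EG, assume that $\beta>\max\{\lambda,1-\lambda\}$. For a sufficiently large integer $N$, take $b=N+N^2$ and the following items:

| Item | $s_j$, $0\le j\le r$ | $N$ dense items | $N^2$ sparse items |
|---|---|---|---|
| Profit | $\beta-2j/N$ | $\lambda/N$ | $(1-\lambda)/N^2$ |
| Weight | $b-j$ | $1$ | $1$ |

Let $O$ consist of the dense and sparse items, so that $w(O)=b$ and $p(O)=1$. Put

$$M(J)=p(J)+\beta-2|J|/N.$$

Each item of $O$ has profit less than $1/N$, so condition (i) of Lemma 3.1 holds strictly.

A feasible set $T\supseteq J$ not contained in $O$ consists of one item $s_j$, with $j\ge|J|$, and at most $j$ items of $O$. Therefore,

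$$p(T)\le p(J)+\frac{j-|J|}{N}+\beta-\frac{2j}N\le M(J).$$

This proves (ii), and also $z^*=1$. Condition (iv) holds with $x=s_{|J|}$.

The most profitable item of $F(J)$ is $s_{|J|}$. Hence (ii) implies (iii) for PG and for the single-item solution of EG.

Consider G. Since $\beta>1-\lambda$ and $N$ is large, all the items $s_j$ lie strictly between the dense and the sparse items in the density order. Moreover, $s_r\in F(J)$. Thus G inserts the remaining dense items and then meets some $s_j$, which does not fit because $N>r$. Since $\beta>\lambda$ and $N$ is large,

$$z^G(J)\le p(J)+\lambda\le M(J).$$

Lemma 3.1 now gives $z_r=\beta$. Moreover, $z^{PG}=\beta$ and, under our assumption on $\beta$, $z^G=\lambda$ and $z^{EG}=\beta$. For (a), take $\lambda=\alpha$ and let $\beta$ decrease to $\max\{\alpha,1-\alpha\}$. For (b) and (c), take $\lambda=1/2$ and $\beta=\alpha$. $\square$

### 4.3 The Effect of a Second Iteration

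None of the ratios above depends on the number of iterations. This changes when the gaps at several depths are given. We first show that, for IG with one iteration at each depth, monotonicity and (3) describe all possible sequences of gaps, up to closure.

**Theorem 4.4** *Let $A=IG$ and $t_1=\cdots=t_r=1$. If $g_0\ge\cdots\ge g_r\ge0$ and $\sum_q g_q<1$, there exists an instance with $\delta_q=g_q$ for $q=0,\ldots,r$.*

*Proof* Let $\eta>0$ be small. For $q=0,\ldots,r$, take an item $o_q$ with profit $g_q+\eta$ and density $1/(r+1-q)$. Add two items $e$ and $f$, each of weight $\eta^2$, with

$$p_e=\eta,\qquad p_f=1-\sum_q(g_q+\eta)\ge\eta.$$

Let $b=w(U)-\eta^2$. The feasible sets are exactly the proper subsets of $U$, so $z^*=1$. In the density order, $e$ and $f$ come first, followed by $o_r,\ldots,o_0$.

Let $|J|\le q\le r$, and let $j\le q$ be the smallest number such that $o_j\notin J$. Then IG completes $J$ to $U\setminus\{o_j\}$, which has profit $1-g_j\le1-g_q$. Equality holds for $J=\{o_0,\ldots,o_{q-1}\}$. Hence $z_q=1-g_q$. $\square$

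With a second iteration, a stronger inequality holds on part of this region.

**Theorem 4.5** *Let $A=IG$ and $t_1\ge2$. If $2\delta_0\delta_1>1-\delta_0$, then*

$$\delta_0+\delta_1+2\delta_2\le1.$$

*Proof* Scale the profits so that $z^*=1$. Let $O$ be optimal, let $X$ be the solution of IG, and put $\alpha=p(X)=1-\delta_0$. By (3), $\delta_1\le\alpha$. The assumption therefore gives $\delta_0>1/2>\alpha$ and $\delta_1>0$.

Let $u$ be the first item of $O$ rejected by IG, and put $c=b-w_u$. By Lemma 2.1, $p_u>\delta_0$. The items inserted before $u$ have total weight greater than $c$ and density at least $p_u/w_u$. Hence $c\le\alpha w_u/\delta_0$.

If $i\notin X$ and $w_i\le c$, the weight in the knapsack exceeded $w_u$ when $i$ was rejected. Hence $p_i/w_i\le\alpha/w_u$. It follows that

$$p(T\setminus X)\le\alpha^2/\delta_0\qquad\text{whenever } w(T)\le c. \tag{6}$$

By (2), $z^{IG}(\{u\})\le1-\delta_1$. Let $v$ be the first item of $O\setminus\{u\}$ that IG rejects when completing $\{u\}$. Lemma 2.1 gives

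$$p_v>\delta_1>\frac{\alpha}{2\delta_0}>\frac{\alpha^2}{\delta_0}.$$

By (6), $v\in X$. Using (6) again, every set $T$ with $w(T)\le c$ and $v\notin T$ satisfies

$$p(T)\le\alpha-p_v+\frac{\alpha^2}{\delta_0}=\frac\alpha{\delta_0}-p_v<p_v. \tag{7}$$

We claim that $A^{(1)}$, started from $\{u\}$, selects $v$ first. Let $P$ be the set of items of $F(\{u\})$ that precede $v$ in the density order. By (7), each of them is less profitable than $v$, and therefore lighter than $v$.

Suppose that, for some $x\in F(\{u\})\setminus\{v\}$, the completion of $\{u,x\}$ by IG contains $v$. The remaining capacity is at least $w_v$ until $v$ is inserted, so this completion contains all of $P$. Then $P\cup\{u,v\}$ is feasible, and IG would not have rejected $v$ when completing $\{u\}$. This contradiction and (7) give $\Pi_x<p_u+p_v\le\Pi_v$ for all $x\ne v$, which proves the claim.

The second iteration starts from $\{u,v\}$, whose residual optimum is $1-p_u-p_v$. By (4) with $r=1$ and $k=0$, at most half of this amount is lost. Since $z_2\ge z_1(\{u\})$,

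$$2\delta_2\le1-p_u-p_v\le1-\delta_0-\delta_1. \qquad\square$$

For example, suppose that the ratios at depths zero and one are $0.20$ and $0.85$. With one iteration at each depth, the tight guarantee at depth two is $0.95$. With $t_1\ge2$, it is at least $0.975$. These two ratios occur for every $t_1$: take the instance of Theorem 4.4 with $g_0=0.8$ and $g_1$ slightly above $0.15$, and add an item of weight $b$ and profit $0.85$.

## 5 Worst-Case Performance Ratios

We now minimize the ratios of Sects. 4.1 and 4.2 over $\alpha$. As before, $r\ge1$ and the numbers of iterations are arbitrary.

### 5.1 The Rollout Algorithms Based on Policies in $\mathcal A_k$

**Theorem 5.1** *If $A\in\mathcal A_k$, then*

$$\frac{z_r}{z^*}\ge1-\frac1{r+\kappa}.$$

*With ties broken by index, this is the exact worst-case ratio for $L_k$, and the exact worst-case ratios for IG and IEG are $r/(r+1)$ and $(r+1)/(r+2)$.*

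*Proof* Since the gaps are non-increasing, (3) gives $(r+\kappa)\delta_r\le1$. For tightness, apply Theorem 4.2 with $\alpha=1-1/(r+\kappa)\in(k,1)$. At this value, the two terms in (4) are equal. $\square$

### 5.2 The Rollout Algorithms Based on the Greedy, Ext-Greedy and $p_i$-Greedy Algorithms

**Theorem 5.2** *At every depth $r\ge1$, the worst-case performance ratio is $1/2$ for G, $1/2$ for EG and $0$ for PG.*

*Proof* Take the infimum over $\alpha$ in Theorem 4.3, recalling that $z^{EG}\ge z^*/2$ (see [10]). $\square$

The result for EG contradicts the bound $2/3$ in [6, Theorems 4.4 and 5.3], so we give an instance that can be checked by hand. Let $b=110$. The table lists the items and the first iteration of the rollout algorithm.

| Number of copies | 10 | 100 | 1 | 1 |
|---|---|---|---|---|
| $p_i$ | 10 | 1 | 110 | 121 |
| $w_i$ | 1 | 1 | 109 | 110 |
| Residual profit of G | 90 | 100 | 10 | 0 |
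| Best residual single item | 110 | 110 | 10 | 0 |
| $\Pi_i$ | 120 | 111 | 120 | 121 |

The algorithm selects the item of profit $121$, which fills the knapsack. The items of weight $1$ give $z^*=200$, so the ratio is $0.605<2/3$.

Case 2 of the proof of [6, Theorem 4.4] assumes that the first optimal item not selected by G does not fit. However, G may have stopped earlier, at an item outside the optimal solution. If G is replaced by IG in the definition of EG, the policy belongs to $\mathcal A_{1/2}$ and Theorem 5.1 restores the bound $2/3$. The same theorem confirms this bound for IEG, which was deduced in [6] from the statement for EG.

## 6 Conclusions

For base policies at least as good as the Improved Greedy Algorithm, the gaps of successive rollout algorithms sum to at most one. This removes the number of items from the generic minimum performance ratio and strengthens the bound for the Improved Ext-Greedy Algorithm. With ties broken by index, the resulting ratios are tight at every depth. For the Greedy and Ext-Greedy Algorithms, which stop at the first rejected item, no fixed depth gives a worst-case ratio above $1/2$.

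For all five base policies, further iterations do not improve the minimum performance ratio as a function of $\alpha$ alone. They can improve it at depth two when the ratio at depth one is also given. It remains open to describe all sequences of gaps when every iteration is run, and to decide whether another tie-breaking rule improves Corollary 4.1 for $r\ge2$.
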